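# Peto's standard errors for interval censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peto (1973) proposed taking standard errors for the nonparametric maximum likelihood estimator (NPMLE) from the inverse information matrix. For continuous inspection times this proposal has been regarded as incorrect. We show that it gives asymptotically valid confidence intervals at interior points, once the normal quantile is replaced.

Each subject may be inspected a random number of times, independently of the event time. We assume a positive Hölder density for the event time on the observation window. The inspection densities must cover the window and be bounded and Hölder, apart from a monotone factor which permits any minimum gap between visits.

In continuous time the studentized NPMLE has one parameter-free limit, whether the rate is $n^{1/3}$, $(n\log n)^{1/3}$ or intermediate. For visits on a regular grid, its law is approximated, uniformly in the spacing, by a one-parameter family joining this limit to the normal law. As the confidence level tends to one, the worst-case correction to the normal quantile tends to a factor 2.

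*AMS subject classifications.* 62N02, 62G15, 62G20, 62E20.
*Key words and phrases.* Interval censoring, observed information, pivotal limit, convex minorant, maximum principle.

## 1 Introduction

A Kaplan–Meier curve is normally reported with Greenwood's standard errors. For interval censored data, where the event is only known to lie between two visits, the NPMLE has no comparably established error formula. This paper examines the oldest candidate.

We distinguish two observation schemes.

**Case 1.** Each subject is inspected once.

**Mixed case.** Each subject is inspected a random number of times (SCHICK AND YU (2000)). The scheme with exactly two inspections is known as case 2.

PETO (1973) suggested using the inverse information matrix, as one would in a parametric model; see also TURNBULL (1976). We take this to mean the observed information for the nonzero masses of the NPMLE. With finitely many possible inspection times, classical theory applies (YU ET AL. (1998)). In continuous time the number of masses grows, their positions are chosen by the data, and the known limits are not normal. GROENEBOOM (1995) rejects the proposal as incorrect.

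Using the limit distribution of the NPMLE directly is difficult, because the normalization depends on how close the visits can be. In case 2 with a fixed minimum gap, GROENEBOOM (1996) proves a limit theorem at rate $n^{1/3}$. Without a minimum gap, GROENEBOOM AND WELLNER (1992) and GROENEBOOM (1995) conjecture the rate $(n\log n)^{1/3}$. GROENEBOOM (2025) describes this conjecture as open, and finds that its variance formula is not visible at $n=10{,}000$. SEN AND BANERJEE (2007) avoid the difficulty by replacing the likelihood with a pseudolikelihood.

The closest earlier results concern case 1, where the NPMLE is an isotonic regression. DENG, HAN AND ZHANG (2021) discovered that an isotonic estimator becomes asymptotically pivotal when its error is multiplied by the square root of the size of its block. TANG, BANERJEE AND KOSOROK (2012) found the transition from normal to cube-root behavior as an inspection grid is refined. Our limit laws combine these two ideas.

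We prove that in the mixed case Peto's standard error supplies the right random normalization. Under conditions (M1) to (M4) below, this holds uniformly over the separation between visits and the spacing of the grid. In continuous time the standard error is indeed inconsistent, since its ratio to the deterministic scale stays random. Nevertheless the studentized estimator is asymptotically pivotal. The resulting interval needs no bandwidth, no resampling and no knowledge of the rate.

Section 2 introduces the limit laws, Section 3 states the results, and Section 4 proves them. The proof has two parts. A maximum principle removes the off-diagonal terms of the likelihood equations. An electrical network argument then shows that the off-diagonal entries of the information matrix can be neglected in its inverse, unless the grid is coarse.

## 2 Interval censoring, case 1, and the limit distributions

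In case 1 the information matrix is diagonal. Peto's variance at $t$ is $\hat F_n(t)\{1-\hat F_n(t)\}$ divided by the number of inspections in the interval of constancy of $\hat F_n$ containing $t$. This is the normalization of DENG, HAN AND ZHANG (2021), and it suggests the following definition.

**Definition 2.1.** Let $W$ be standard two-sided Brownian motion and $Y(x)=W(x)+x^2/2$. Put $\Gamma_0=\mathbb R$, and $\Gamma_c=c(\frac12+\mathbb Z)$ for $0<c<\infty$. Consider the greatest convex minorant of $Y$ restricted to $\Gamma_c$. Let $S_c$ and $\ell_c$ be the slope and length of its linear piece containing $0$. Define
$$\mathbb L_c=S_c\sqrt{\ell_c},\qquad \mathbb L_\infty\sim N(0,1).$$
Write $q_\alpha(c)$ for the $(1-\alpha)$-quantile of $|\mathbb L_c|$, and $q^*_\alpha=\sup_cq_\alpha(c)$.

The variable $\mathbb L_0$ is the pivot of Deng, Han and Zhang, whose simulations give $q_{0.05}(0)\approx2.11$.

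Almost surely no supporting line of $Y$ touches at $0$, by the law of the iterated logarithm. Also, none touches at three points. To see this, take three disjoint intervals with rational endpoints. The line supporting $Y$ on the first two is determined by the path up to the end of the second. Given those increments, the minimum of $Y$ minus this line over the third has a continuous distribution.

**Lemma 2.1.** *Let $c_n\to c\in[0,\infty]$, $b_n=\max(c_n,1)^{3/2}$ and $a_n\to\infty$. Let $W_n\to W$ in distribution, locally uniformly, with $\sup_{|x|\le a_n}|W_n(x)|/(1+|x|)=O_p(1)$. Suppose that, with probability tending to one, $\tau_n^-\le0<\tau_n^+$ both minimize*
$$W_n(x)+\tfrac12b_nx^2-\hat S_nx\quad\text{over }\Gamma_{\min(c_n,1)}\cap[-a_n,a_n].$$
*Then $(\hat S_n,\tau_n^-,\tau_n^+)$ converges in distribution to a limit with $\tau^-<0<\tau^+$, and*
$$\hat S_n(\tau_n^+-\tau_n^-)^{1/2}\xrightarrow{\mathcal D}\mathbb L_c .$$
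*If $c=0$, the limit of $(\hat S_n,\tau_n^+-\tau_n^-)$ is $(S_0,\ell_0)$.*

**Proof.** Put $Y_n(x)=W_n(x)+b_nx^2/2$, and let $x_n$ be the smallest grid point not below $1/2$. Comparing $\tau_n^-$ with $x_n$ gives $\hat S_n\le2\{Y_n(x_n)-\min Y_n\}$, the minimum being over the grid. This is $O_p(1)$, because either $b_n=1$ or $x_n$ minimizes $x^2$ on the grid. The same holds for $-\hat S_n$, and hence $\tau_n^\pm=O_p(1)$.

If $c=\infty$, then with probability tending to one $\tau_n^\pm=\pm\frac12$ and $\hat S_n=W_n(\frac12)-W_n(-\frac12)$. If $c<\infty$, every joint limit describes a supporting line touching on both sides of $0$. The two facts above identify it, and Brownian scaling gives the stated law. □

**Proposition 1.** *Each $\mathbb L_c$ has a continuous distribution function, and its law is continuous in $c\in[0,\infty]$. In particular $q_\alpha^*<\infty$. Moreover,*
$$\lim_{z\to\infty}z^{-2}\log P(|\mathbb L_0|>z)=\lim_{z\to\infty}z^{-2}\log\sup_cP(|\mathbb L_c|>z)=-\tfrac18 .$$
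*Thus $q_\alpha(0)/q_\alpha(\infty)$ and $q_\alpha^*/q_\alpha(\infty)$ both tend to $2$ as $\alpha\downarrow0$.*

**Proof.** Continuity in $c$ is Lemma 2.1 with $W_n=W$. For $c>0$, $\mathbb L_c$ equals one of countably many nondegenerate normal variables, so it has no atoms. For $c=0$, let $S(x)$ and $\ell(x)$ refer to the linear piece containing $x$. The variable $\{S(x)-x\}\ell(x)^{1/2}$ has the law of $\mathbb L_0$, and takes any given value at most once on each piece. Fubini's theorem excludes atoms.

*Upper bound.* Let $B$ be the linear piece containing $0$. Let $m(x)$ be the midpoint of the grid cell containing $x$, with $m(x)=x$ if $c=0$, and put $\psi=(S_c-m)1_B$. On the grid points of $B$, $Y$ lies above its chord, with equality at the ends. Since $\psi$ decreases on $B$, summation by parts gives $\|\psi\|_2^2\le\int\psi\,dW$. Hence $\|\psi\|_2\le\chi(B)$, the norm of the projection of $dW$ on the span of $1_B$ and $m1_B$.

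If $\bar\psi$ is the mean of $\psi$ on $B$, then
$$\|\psi\|_2^2=\ell_c\{\bar\psi^2+(\ell_c^2-c^2)/12\},\qquad |S_c-\bar\psi|\le(\ell_c-c)/2 .$$
Cauchy–Schwarz gives $|\mathbb L_c|\le2\chi(B)$. Also $\chi(B)\ge\ell_c^{3/2}/4$ unless $B$ is a single cell, in which case $\mathbb L_c$ equals a fixed standard normal variable.

Consider all grid intervals containing $0$ with length in $[2^j,2^{j+1}]$. Integration by parts bounds the supremum of $\chi$ over them by $C2^{-j/2}\sup_{|x|\le2^{j+1}}|W(x)|$, whose mean is an absolute constant. By Gaussian concentration, this supremum exceeds $y$ with probability at most $\exp\{-(y-C)_+^2/2\}$.

Take $y=\max(z/2,2^{3j/2}/4)$ and sum over $2^{j+1}\ge z^{-2}$. The sum is at most $\exp\{-z^2/8+O(z)\}$. Finally, if $\ell_c<z^{-2}$ and $|\mathbb L_c|>z$, comparison with a grid point in $\pm[1,2]$ gives $z^2<|S_c|\le2+2\sup_{|x|\le2}|W(x)|$. This event is negligible.

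*Lower bound.* Let $\Theta(y)$ denote the slope times the root length at $0$, for the minorant of a function $y$. By scaling, $\mathbb L_0$ has the law of $a\,\Theta(x^2/2+W/a)$ for every $a>0$.

Let $g(0)=0$, with $g'(x)=2-(1+\epsilon)x$ on $[-\epsilon,3]$ and $g'=0$ elsewhere. The supporting line of $x^2/2+g$ over $0$ touches exactly at $-\epsilon$ and $3$. So, as $a\to\infty$,
$$\Theta(x^2/2+g+W/a)\to\sqrt{12}+O(\epsilon)\quad\text{a.s.}$$
The shift $ag$ has Cameron–Martin cost $\frac12a^2\int g'^2=a^2\{\frac32+O(\epsilon)\}$. Changing measure and letting $\epsilon\downarrow0$ gives the exponent $\frac32/12=\frac18$. □

## 3 Interval censoring, mixed case

### 3.1 Characterization of the estimators

Let $X$ have distribution function $F_0$. Independently of $X$, visits are scheduled at $0<T_1<\dots<T_K<1$, where $K\ge1$ is random. Put $T_0=-\infty$ and $T_{K+1}=\infty$.

The time resolution is a number $\Delta\in\{0,1,\frac12,\frac13,\dots\}$. If $\Delta>0$, let $\pi(x)$ be the midpoint of the cell $[j\Delta,(j+1)\Delta)$ containing $x$, the last cell being closed. Put $\pi(x)=x$ if $\Delta=0$ or $x=\pm\infty$. The visits take place at the times $\pi(T_j)$. We observe $n$ independent copies $(L_i,R_i]$ of the interval $(\pi(T_j),\pi(T_{j+1})]$ containing $X$.

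The NPMLE $\hat F_n$ maximizes $\sum_i\log\{F(R_i)-F(L_i)\}$. As usual, we place its mass at right endpoints $R_i$, allowing $\infty$. Let $s_1<\dots<s_p$ be its support, and let $\mathcal V$ be the space of functions which are constant on each $[s_j,s_{j+1})$ and zero elsewhere. The observed information for $F(s_1),\dots,F(s_{p-1})$ is the quadratic form
$$\mathcal I(v)=\sum_{i=1}^n\frac{\{v(R_i)-v(L_i)\}^2}{\{\hat F_n(R_i)-\hat F_n(L_i)\}^2},\qquad v\in\mathcal V .$$
It is positive definite. Indeed, every $s_j$ is a right endpoint, so $\mathcal I(v)=0$ gives $v(s_j)=0$ by induction.

**Definition 3.1.** For $s_j\le t<s_{j+1}$, *Peto's variance* $\hat V_n(t)$ is the $j$th diagonal entry of the inverse information matrix. Equivalently,
$$1/\hat V_n(t)=\min\{\mathcal I(v):v\in\mathcal V,\ v(t)=1\}.\tag{1}$$
The studentized NPMLE is
$$\mathbb T_n(t)=\{\hat F_n(t)-F_0(t)\}/\hat V_n(t)^{1/2}.$$
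If $\hat F_n(t)\in\{0,1\}$, both are defined to be zero.

**Remark 3.1.** By (1), $\hat V_n(t)$ is an effective resistance (DOYLE AND SNELL (1984)). The vertices are the intervals of constancy of $\hat F_n$, the observations are the edges, and the two outer intervals are grounded. The corresponding M-matrix structure of the information equations is used in GESKUS AND GROENEBOOM (1999).

### 3.2 Local distribution theory

Let $h_1$ and $h_2$ be the densities of $T_1$ and $T_K$. Let $h$ be the density of the expected counting measure of the pairs $(T_j,T_{j+1})$, $1\le j<K$, extended symmetrically. For fixed $M\ge1$ and $\eta\in(0,1]$ we suppose:

(M1) On $[0,1]$, $F_0$ has a derivative $f_0\ge1/M$.

(M2) $h_1+h_2\ge1/M$ on $[0,1]$.

(M3) $h(x,y)=h_0(x,y)k(|y-x|)$, where $h_0\ge0$ is symmetric and $k$ is nondecreasing with values in $[0,1]$.

(M4) $f_0,h_0,h_1,h_2$ are bounded by $M$, and Hölder with exponent $\eta$ and constant $M$.

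The distribution $F_0$ may have mass outside $[0,1]$, and $h_0$ may vanish. Examples are case 1, Poisson visits conditioned on $K\ge1$, and two visits uniform on $\{y-x>\epsilon\}$. In the last example a single $M$ serves for all $\epsilon\in[0,\frac13]$.

Define
$$\xi_n(t)=\frac{h_1(t)}{F_0(t)}+\frac{h_2(t)}{1-F_0(t)}+\int_{|y-t|>n^{-1/3}}\frac{h(t,y)\,dy}{|F_0(y)-F_0(t)|},$$
$$\delta_n(t)=\{n\,\xi_n(t)f_0(t)^2\}^{-1/3},\qquad c_n=\Delta/\delta_n(t).$$
Fix $\omega\in(0,\frac12)$. Below, *uniformly* means uniformly over all models satisfying (M1) to (M4), all resolutions $\Delta$, and all $t=\pi(t)\in[\omega,1-\omega]$.

**Theorem 3.1.** *Under (M1) to (M4), uniformly as $n\to\infty$,*
$$\sup_z\big|P\{\mathbb T_n(t)\le z\}-P\{\mathbb L_{c_n}\le z\}\big|\to0 .$$
*In particular, $\mathbb T_n(t)\xrightarrow{\mathcal D}\mathbb L_0$ if $\Delta=0$.*

In continuous time the numerator and denominator can also be described separately.

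**Theorem 3.2.** *Assume (M1) to (M4) and $\Delta=0$, and put $\sigma_n=\{f_0(t)/(n\xi_n(t))\}^{1/3}$. Along every sequence of such models and of points $t\in[\omega,1-\omega]$,*
$$\left(\frac{\hat F_n(t)-F_0(t)}{\sigma_n},\ \frac{\hat V_n(t)}{\sigma_n^2}\right)\xrightarrow{\mathcal D}\left(S_0,\ \frac1{\ell_0}\right).$$

To estimate $c_n$, let $B=\{x\in[0,1]:\hat F_n(\pi(x))=\hat F_n(t)\}$ and $a=\max(n^{-1/5},\Delta)$, and put
$$\hat f_n=\frac{\hat F_n(t+a)-\hat F_n(t-a)}{2a},\qquad \hat c_n=\Delta\left\{\frac{\hat f_n^2}{|B|\hat V_n(t)}\right\}^{1/3}.$$

**Corollary 3.1.** *Under (M1) to (M4), the coverage probability of $\hat F_n(t)\pm q\,\hat V_n(t)^{1/2}$ has the following properties, uniformly.*

*(i) If $\Delta=0$ and $q=q_\alpha(0)$, it tends to $1-\alpha$.*

*(ii) For arbitrary $\Delta$ and $q=q_\alpha^*$, it is at least $1-\alpha-o(1)$.*

*(iii) For arbitrary $\Delta$ and $q=q_\alpha(\hat c_n)$, it tends to $1-\alpha$.*

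**Remark 3.2.** The slope $S_0$ has the law of $2^{2/3}Z$, where $Z$ maximizes $W(x)-x^2$. For separated visits, Theorem 3.2 therefore agrees with GROENEBOOM (1996). If $k\equiv1$ and $h(t,t)>0$, then $\xi_n(t)\sim\frac23h(t,t)\log n/f_0(t)$, and the first coordinate gives the limit conjectured by Groeneboom and Wellner. Our global conditions are stronger than the local ones in that conjecture. In this case the interval in (i) has length of order $(n\log n)^{-1/3}$, which is the order of the local minimax bound in GROENEBOOM AND KETELAARS (2011).

**Remark 3.3.** By Proposition 1, normal quantiles undercover in continuous time at all sufficiently high confidence levels. We have not proved that $q^*_\alpha=q_\alpha(0)$ at a fixed level. Our conditions exclude exact observations, unbounded gap densities, and gaps with a fixed length in continuous time.

## 4 Proofs

We work along an arbitrary sequence of models, resolutions and points $t$, with $n$ large. Constants in $\lesssim$ and $\asymp$ depend only on $M,\eta,\omega$. We drop the arguments of $\xi_n(t)$ and $\delta_n(t)$, and write
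$$u_p=n^{-1/3}(\log n)^{6p},\qquad\varepsilon=n^{-1/3}\log^3n,\qquad\nu=\log\log n,\qquad d(x)=\min(x,1-x).$$

### 4.1 Preliminaries

Represent each observation by its pair $I=(l,r)$ of scheduled times, and call the pair *finite* if both ends are finite. For any function $v$, write $v(I)=v(r)-v(l)$. Put
$$G=F_0\circ\pi,\qquad\hat G=\hat F_n\circ\pi,\qquad D=\hat G-G .$$
Let $\mu$ be the expected counting measure of $(T_j,T_{j+1})$, $0\le j\le K$. The observed pair has law $dQ=G(I)\,d\mu$, and $Q_n$ is its empirical measure. By telescoping,
$$\int v(I)\,d\mu=0\quad\text{for bounded $v$ with }v(\pm\infty)=0.\tag{2}$$

If $x,y\in[0,1]$ and $G(x)\ne G(y)$, then $|x-y|\lesssim|G(x)-G(y)|\lesssim|x-y|+\Delta$. So the finite pairs with an end in an interval $A$ and $0<G(I)\le g$ have
$$\mu\text{-measure}\lesssim|A|g,\qquad Q\text{-measure}\lesssim|A|g^2.\tag{3}$$

Equation (2) implies $h_1(x)\ge h_2(x)-Mx$. By (M2), $h_1\gtrsim1$ near $0$, and similarly $h_2\gtrsim1$ near $1$. Therefore
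$$\frac{h_1(x)}{g_1}+\frac{h_2(x)}{g_2}\asymp\frac1{g_1}+\frac1{g_2}\quad\text{if }x\lesssim g_1\le1,\ \ 1-x\lesssim g_2\le1.\tag{4}$$
This applies in particular to $\kappa=h_1/G+h_2/(1-G)$.

A *grid function* is a right-continuous function which vanishes at $\pm\infty$ and is constant on the cells, if there are any. Put
$$U(\phi)=\int\frac{\phi(I)}{\hat G(I)}\,dQ_n,\qquad\Phi(x)=\int\frac{1\{l<x\le r\}}{\hat G(I)}\,dQ_n .$$
Differentiating the likelihood in feasible directions gives the usual optimality conditions:

- $U(\phi)\ge0$ if $\phi$ is a grid function and $\hat G-\phi$ is nondecreasing.
- $\Phi\le1$ at the cell boundaries in $(0,1)$, or everywhere if $\Delta=0$, with equality at the jumps of $\hat G$.

Note that $U(1_{[x,x')})=\Phi(x)-\Phi(x')$.

A *box* is a set of pairs defined by restricting each of $l$, $r$ and $G(I)$ to an interval.

**Lemma 4.1.** *With probability tending to one, the following holds with $\Lambda=\log n$. Let $E$ be any box and $f=f_1(l)f_2(r)f_3(G(I))$. Suppose that the supremum norm plus the variation of $f_i$ on the corresponding interval is at most $V_i$. Then*
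$$\Big|\int_Ef\,d(Q_n-Q)\Big|\lesssim V_1V_2V_3\Big\{\sqrt{Q(E)\Lambda/n}+\Lambda/n\Big\}.\tag{5}$$
*For boxes of pairs with both ends within $u_{36}$ of $t$, one may take $\Lambda=\nu$.*

**Proof.** The function $f1_E$ is a signed mixture of indicators of sub-boxes, of total weight $\lesssim V_1V_2V_3$. So it suffices to treat indicators.

Boxes have bounded VC dimension. For such a class and a sample of size $m$, the relative deviation inequalities (BOUCHERON ET AL. (2005), Theorem 5.1) give, with probability at least $1-\beta$,
$$|Q_m(E)-Q(E)|\lesssim\sqrt{Q(E)\log(2m/\beta)/m}+\log(2m/\beta)/m\quad\text{for all }E.$$
This proves the first statement.

For the second, the expected number $\bar m$ of pairs in the region is at most a power of $\log n$, by (3). Their actual number $m$ satisfies $|m-\bar m|\le\sqrt{\bar m\nu}$ with probability tending to one. Condition on $m$ and apply the same inequality with $\beta=1/\log n$. □

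From now on we work on the event of Lemma 4.1.

### 4.2 A maximum principle

**Lemma 4.2.** *Let $s>0$, $w=s+\Delta$, $\rho\ge6s+M\Delta$ and $x_0\in[0,1-s]$, with $D(x_0)\ge6s$. Put $H=\{y\in[0,1]:|G(y)-G(x_0)|\le2\rho\}$. Suppose that $D\le D(x_0)+s$ on $H\cap[0,1-s]$, and that (5) holds for pairs with both ends in $H$.*

*Then there is a unimodal grid function $0\le\phi\le s$, with $U(\phi)\ge0$ and $\int_0^1\phi\gtrsim sw$, such that*
$$|G-G(x_0)|<2s\quad\text{and}\quad D>D(x_0)-2s\qquad\text{on }\{\phi>0\},\tag{6}$$
$$\int_{I\text{ finite},\,G(I)\le\rho}\phi(I)\Big\{\frac{dQ_n}{\hat G(I)}-d\mu\Big\}\lesssim\log\frac\rho s\,\Big(s^2w+\frac\Lambda n\Big).\tag{7}$$

**Proof.** With $[y]=\min(y_+,s)$, take
$$\phi=[\hat G-\hat G(x_0)+s]-[G-G(x_0)].$$
This function increases to $s$ at $x_0$ and then decreases. It vanishes at $\pm\infty$, since $\hat G(x_0)$ and $1-G(x_0)$ are at least $D(x_0)$. Also $\hat G-\phi$ is nondecreasing, so $U(\phi)\ge0$ and $\phi(I)\le\hat G(I)$.

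We have $\phi=s$ on the cell of $x_0$, and $\phi\ge s/2$ on $[x_0,x_0+s/(2M)-\Delta]$. This gives the bound on $\int\phi$.

Where $\phi>0$, we have $\hat G>\hat G(x_0)-s$ and $G<G(x_0)+s$. If $y\in H$ and $G(y)\le G(x_0)-2s$, the hypothesis gives $\hat G(y)\le\hat G(x_0)-s$. Monotonicity extends this to points to the left of $H$. This proves (6), and shows that $\phi$ is supported on an interval $A$ of length $\lesssim w$.

For $G(I)\le6s$, use $\phi(I)/\hat G(I)\le1$. By (3) and (5), these pairs contribute $\lesssim s^2w+\Lambda/n$ to (7).

Now let $6s<G(I)\le\rho$. If $\phi(I)>0$, then $\phi(r)>0$ and $l<x_0$, so $D(I)\ge-3s$. If $\phi(I)<0$ and $r\le1-s$, then $D(I)\le3s$. If $\phi(I)<0$ and $r>1-s$, we use only the sign of $\phi(I)$. In all cases,
$$\frac{\phi(I)}{\hat G(I)}\le\frac{\phi(I)+\phi(l)1\{r>1-s\}}{G(I)}+\frac{6s^2}{G(I)^2}1\{I\text{ has an end in }A\}.$$
Split into dyadic ranges $g<G(I)\le2g$. On each range, replacing $Q_n$ by $Q$ costs
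$$\lesssim\frac sg\Big\{\sqrt{wg^2\Lambda/n}+\Lambda/n\Big\}\lesssim s^2w+\Lambda/n .$$
The terms other than $\phi(I)/G(I)$ have $Q$-integral $\lesssim s^2w$. Summing over the ranges proves (7). □

**Proposition 2.** *We have $D\le\varepsilon$ on $[0,1-u_0]$ and $D\ge-\varepsilon$ on $[u_0,1]$. Also $|D|\lesssim n^{-1/5}\log^2n$ where $d\ge n^{-2/5}$.*

**Proof.** Let $s$ be $n^{-1/3}$ or $n^{-2/5}$, and suppose that $\sup_{[0,1-s]}D\ge7s$. Choose $x_0$ at which $D$ is within $s$ of this supremum, and apply Lemma 4.2 with $\rho=6+M$. Put $m=D(x_0)-2s$, $g_1=\hat G(x_0)$ and $g_2=1-G(x_0)$. On the support of $\phi$,
$$g_1/3\le G+m\le g_1,\qquad g_2/2\le1-G\le2g_2 .$$

By (6), the two kinds of infinite pairs satisfy
$$\frac{\phi(r)}{\hat G(r)}\le\frac{\phi(r)}{G(r)+m},\qquad
-\frac{\phi(l)}{1-\hat G(l)}\le-\Big(1+\frac m{2g_2}\Big)\frac{\phi(l)}{1-G(l)} .$$
The right sides have $Q$-integrals at most $(1-m/g_1)\int\phi h_1$ and $-\{1+m/(2g_2)\}\int\phi h_2$. By (5), their sampling errors are $\lesssim s^2w/g_i+\log n/n$.

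Add (7), and use (2) and (4). This gives
$$0\le U(\phi)\le\Big(\frac1{g_1}+\frac1{g_2}\Big)\Big\{C\log n\Big(s^2w+\frac{\log n}n\Big)-\frac{msw}C\Big\}.$$
Hence $m\lesssim s\log n+\log^2n/(ns^2)$, which gives both upper bounds. The lower bounds follow by reflection. □

### 4.3 The off-diagonal terms

In Sections 4.3 to 4.5 we assume $\Delta\le u_1$. Let $D^*=D1_{[u_0,1-u_0]}$. Then $|D^*|\le\varepsilon$, and $D^*$ has variation $\lesssim u_1$ on every interval of length $u_1$.

For $\rho\in\{u_{11},u_{32}\}$, define
$$j_\rho(x,y)=\frac{h(x,y)\,1\{|G(x)-G(y)|>\rho\}}{|G(x)-G(y)|},$$
$$\mathcal L_\rho v(x)=\kappa(x)v(x)+\int\{v(x)-v(y)\}j_\rho(x,y)\,dy,$$
where $j_\rho=0$ for $y\notin[0,1]$. If $d(x)\ge n^{-1/10}$ and $|x'-x|\le u_{36}$, then
$$\Big|\frac{\kappa(x')}{\kappa(x)}-1\Big|+\int|j_\rho(x',x'+z)-j_\rho(x,x+z)|\,dz\lesssim\frac{u_1}\rho .\tag{8}$$
Indeed, the factor $k(|z|)$ is common to both kernels. Their denominators differ by $O(\Delta+|z|u_{36}^\eta)$, which also controls the displacement of the cutoff. The changes in $h_0$, in $\kappa$ and in the range of integration contribute negative powers of $n$.

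Further, $j_\rho(x,\cdot)$ is $h_0(x,\cdot)$ times a function with variation $\lesssim1/\rho$ and integral $\lesssim\log n$. Hence
$$\int|j_\rho(x,y+z)-j_\rho(x,y)|\,dy\lesssim u_{26}/\rho,\qquad|z|\le u_{26}.\tag{9}$$

For an interval $A$, define, with all integrals over $\{G(I)>\rho\}$,
$$U_\rho(A)=\int\frac{1_A(I)}{\hat G(I)}dQ_n,\qquad N_\rho(A)=\int\frac{1_A(I)}{G(I)}d(Q_n-Q),\qquad\mu_\rho(A)=\int1_A(I)\,d\mu .$$

**Lemma 4.3.** *If $|A|\le u_{26}$, $d\ge\frac12n^{-1/10}$ on $A$, and $x\in A$, then*
$$U_\rho(A)=\mu_\rho(A)+N_\rho(A)-\int_A\mathcal L_\rho D^*+O\{(|A|+u_1)u_{-4}\},\tag{10}$$
$$|\mu_\rho(A)|\lesssim\rho^2,\qquad|N_\rho(A)|\lesssim\sqrt{\kappa(x)|A|\log^3n/n}+\frac{\log n}{n\rho}.\tag{11}$$

**Proof.** By (2), $\mu_\rho(A)$ is minus the integral over $G(I)\le\rho$. A pair contributing to that integral has length $\lesssim\rho$ and straddles an endpoint of $A$. This gives the first bound in (11). The second follows from (3) and (5) on dyadic ranges of $G(I)$, and from (4) and (5) for the infinite pairs.

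By additivity, it suffices to prove (10) for $|A|\le u_1$. We first replace $\hat G(I)$ by $G(I)+D^*(I)$. Both are at least $G(I)/2$, by Proposition 2. They differ only if the other end $y$ of the pair has $d(y)<u_0$, and then $G(I)\gtrsim n^{-1/10}$. By (5), the pairs with $d(y)<n^{-2/5}$ cause an error $\lesssim u_1n^{-2/5}$. By the last bound in Proposition 2, the others cause an error $\lesssim u_1^2n^{-1/10}\log^2n$.

Next expand
$$\frac1{G(I)+D^*(I)}=\frac1{G(I)}-\frac{D^*(I)}{G(I)^2}+O\Big(\frac{u_1^2}{G(I)^3}\Big).$$
Group the finite pairs by placing their other end in intervals of length $u_1$. A group at distance $g\gtrsim\rho$ has $G(I)\asymp g$. Since $\log n/n\le u_1^3$, its $Q$- and $Q_n$-measures are $\lesssim u_1^2g$.

On this group the remainder contributes $\lesssim u_1^4g^{-2}$. Replacing $Q_n$ by $Q$ in the linear term costs $\lesssim u_1^{7/2}g^{-3/2}$, by (5). The sum over groups is $\lesssim u_1^{5/2}\rho^{-1/2}\le u_1u_{-4}$. For infinite pairs both errors are $\lesssim u_1^3n^{1/5}$. The $Q$-integral of the linear term is $-\int_A\mathcal L_\rho D^*$. □

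**Proposition 3.** *If $d(x)\ge\omega/2$, then $\big|\int D^*(y)j_{u_{32}}(x,y)\,dy\big|\le u_{-3}$.*

**Proof.** Let $\rho=u_{11}$, and let $\bar D(x)$ be the average of $D^*$ over $[x,x+u_{26}]$.

I. Put
$$\zeta(x)=1-\int_{G(I)>\rho}\frac{1\{l<x\le r\}}{\hat G(I)}\,dQ_n,$$
so that $U_\rho([x,x'))=\zeta(x')-\zeta(x)$. Let $d(x)\ge\frac34n^{-1/10}$ and $A=[x,x+\rho)$. Since $|\mathcal L_\rho D^*|\lesssim\kappa u_1$, Lemma 4.3 shows that $\zeta$ oscillates by $\lesssim\kappa(x)\rho^2$ on $A$.

At a jump of $\hat G$, $\zeta$ equals the part of $\Phi$ coming from $G(I)\le\rho$. So it is nonnegative there, and
$$\int_A\zeta\,d\hat G\le Q_n\{G(I)\le\rho,\ (l,r]\cap A\ne\emptyset\}\lesssim\rho^3 .$$
Since $\int_Ad\hat G\gtrsim\rho$, some jump in $A$ has $0\le\zeta\lesssim\rho^2$. Thus $|\zeta(x)|\lesssim\kappa(x)\rho^2$.

II. Apply Lemma 4.3 to $[x,x+u_{26})$, bounding its left side by step I. Since $\rho^2/u_{26}=u_{-4}$, the average of $\mathcal L_\rho D^*$ over this interval is $O(\kappa(x)u_{-4})$. By (8), this average differs from $\mathcal L_\rho\bar D(x)$ by $O(\kappa(x)\varepsilon u_1/\rho)$. Hence
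$$|\mathcal L_\rho\bar D|\le C_1\kappa u_{-4}\quad\text{where }d\ge n^{-1/10}.\tag{12}$$

III. Since $j_\rho(x,y)\lesssim1/|x-y|$, for a small fixed $\theta>0$ we have
$$\mathcal L_\rho d^{-\theta}\ge d^{-\theta}\Big\{\kappa-C\int_0^1\frac{z^{-\theta}-1}{1-z}\,dz\Big\}\ge0 .$$
The continuous function $\pm\bar D-C_1u_{-4}-\varepsilon(n^{1/10}d)^{-\theta}$ is negative where $d\le n^{-1/10}$. At a positive maximum, its image under $\mathcal L_\rho$ would be positive, contrary to (12). Therefore
$$|\bar D|\le C_1u_{-4}+\varepsilon(n^{1/10}d)^{-\theta}.$$

It follows that $|\int\bar D(y)j_{u_{32}}(x,y)\,dy|\lesssim u_{-4}\log n$ for $d(x)\ge\omega/2$. By (9), replacing $\bar D$ by $D^*$ costs $\lesssim\varepsilon u_{26}/u_{32}\le u_{-5}$. □

### 4.4 The interval of constancy at $t$

In this section and the next, $\rho=u_{32}$, $j=j_\rho$ and $N=N_\rho$. Put
$$\lambda=\max(\delta,\Delta),\qquad\sigma=(n\xi\lambda)^{-1/2}.$$
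Since $1\lesssim\xi\lesssim\log n$,
$$u_{-1}=o(\sigma),\qquad\sigma+\Delta\asymp\lambda\le u_1,\qquad\xi\lambda\sigma=\sqrt{\xi\lambda/n}\gtrsim u_0^2 .$$

By monotonicity of $k$ and Hölder continuity of $h_0$, the range $2u_{36}<y-t<\omega$ in the definition of $\xi$ shows that $k(2u_{36})h_0(t,t)\log n\lesssim\xi$. Therefore
$$h(x,y)\lesssim\xi/\log n\quad\text{for $x,y$ within $u_{36}$ of }t.\tag{13}$$
Together with (8), this gives
$$\tilde\xi(x):=\kappa(x)+\int j(x,y)\,dy=\xi\{1+O(\nu/\log n)\},\qquad|x-t|\le u_{36}.\tag{14}$$
For intervals $A$ in this neighborhood with $|A|\le2\nu^3\lambda$, Lemma 4.3 and Proposition 3 give, uniformly,
$$U_\rho(A)=\mu_\rho(A)+N(A)-\int_A\tilde\xi D+o(\xi\lambda\sigma).\tag{15}$$

**Lemma 4.4.** *With probability tending to one, $|D(x)|\lesssim\nu^2\sigma$ for $|x-t|\le u_{33}$.*

**Proof.** We first show that, with probability tending to one,
$$|N(A)|\lesssim\nu\xi\lambda\sigma\tag{16}$$
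for all intervals of length $\lesssim\lambda$ within $u_{36}$ of $t$. The integrand is bounded by $1/\rho$ and has variance $\lesssim\xi\lambda$. So Bernstein's inequality gives failure probability at most $2\exp(-\nu^2/C)$ for each $A$. There are $\exp\{O(\nu)\}$ intervals with endpoints on a mesh of size $u_{-1}$, and (11) controls the passage to arbitrary endpoints.

Let $m$ be the supremum of $D(x)-\varepsilon|x-t|/u_{35}$ over $|x-t|\le u_{36}$. If $m\ge7\sigma$, choose $x_0$ at which it is attained to within $\sigma/2$. Then $|x_0-t|\le u_{35}$. Since $\varepsilon\rho/u_{35}=o(\sigma)$, Lemma 4.2 applies with $s=\sigma$ and $\Lambda=\nu$.

Use (7) for $G(I)\le\rho$. For the other pairs, integrate (15) and (16) over the level sets of $\phi$. The $\mu$-terms cancel by (2). As $\xi\lambda\sigma^2=1/n$, we obtain
$$0\le nU(\phi)\le C\nu^2-\frac{D(x_0)-2\sigma}{C\sigma}.$$
Thus $m\lesssim\nu^2\sigma$. Since $\varepsilon u_{33}/u_{35}\le\sigma$, the upper bound follows. The lower bound follows by reflection. □

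Let $A_n=[t-\nu^3\lambda,t+\nu^3\lambda]$. By Lemma 4.4, $\hat G$ jumps in each half of $A_n$. Write its interval of constancy at $t$ as $B=[t+\lambda\tau_n^-,t+\lambda\tau_n^+)$, and put $\hat S_n=D(t)/\sigma$.

**Proposition 4.** *If $c_n\to c\in[0,\infty]$, the conclusions of Lemma 2.1 hold for $(\hat S_n,\tau_n^-,\tau_n^+)$.*

**Proof.** Call a pair with an end in $A_n$ *short* if $G(I)\le\nu^3\sigma$, *long* if $G(I)>\rho$, and *medium* otherwise. Let $A=[x,x')\subset A_n$ have its endpoints at cell boundaries, or anywhere if $\Delta=0$.

By (13), the expected number of observed short pairs is $\lesssim\nu^9/\log n$. So with probability tending to one there are none. The integral of $1_A(I)$ over short pairs with respect to $\mu$ is $O(\nu^6\sigma^2\xi/\log n)=o(\xi\lambda\sigma)$.

For medium pairs, (13) gives
$$\int_{\rm medium}G(I)^{-2}\,dQ\lesssim\xi\lambda\nu^4/\log n.\tag{17}$$
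By Lemma 4.4, $|1/\hat G(I)-1/G(I)|\lesssim\nu^2\sigma/G(I)^2$ for these pairs. So replacing $\hat G$ by $G$ changes $U(1_A)$ by $o_p(\xi\lambda\sigma)$.

A VC class with envelope $F$ satisfies $E\sup_f|(Q_n-Q)f|\lesssim(QF^2/n)^{1/2}$ (VAN DER VAART AND WELLNER (1996), Theorem 2.14.1). By (17), we may therefore also replace $Q_n$ by $Q$ on the medium pairs. Combining this with (2), (14) and (15) gives, uniformly in $A$,
$$\Phi(x)-\Phi(x')=N(A)-\xi\int_AD+o_p(\xi\lambda\sigma).\tag{18}$$

Put $W_n(z)=N([t,t+\lambda z))/(\xi\lambda\sigma)$, with the usual sign convention for $z<0$. A long pair has only one end in $A_n$. Hence, for intervals $A,A'\subset A_n$,
$$n\operatorname{Cov}\{N(A),N(A')\}=\int_{A\cap A'}\tilde\xi+O(|A||A'|).$$
The summands of $W_n$ are $O(\sigma/\rho)=o(1)$, and the index classes have bounded VC dimension. The central limit theorem for classes changing with $n$ (ibid., Theorem 2.11.22) gives $W_n\to W$. The maximal inequality gives $E\sup_{|z|\le a}|W_n(z)|\lesssim\sqrt a$ for $a\le\nu^3$, which implies the growth condition in Lemma 2.1.

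Define the convex function
$$H_n(z)=\sigma^{-1}\int_0^z\{\hat G(t+\lambda y)-F_0(t)\}\,dy .$$
At cell boundaries, the same integral with $G$ in place of $\hat G$ equals $b_nz^2/2+o(1)$ plus a constant. Here $b_n=f_0(t)\lambda/\sigma=\max(c_n,1)^{3/2}$, and we use (M4) and the exactness of the midpoint rule for linear functions.

By (18), on $\Gamma_{\min(c_n,1)}\cap[-\nu^3,\nu^3]$ the function $-\Phi(t+\lambda z)/(\xi\lambda\sigma)$ is, up to a constant,
$$W_n(z)+o_p(1)+\tfrac12b_nz^2-H_n(z).$$
By the optimality conditions it is minimal at $\tau_n^\pm$. So is $H_n(z)-\hat S_nz$. Adding the two functions, and absorbing the error in $W_n$, gives the hypothesis of Lemma 2.1. □

### 4.5 The inverse information

**Proposition 5.** *If $\Delta\le u_1$, then $n\xi|B|\hat V_n(t)\to1$ in probability.*

**Proof.** We identify $v\in\mathcal V$ with $v\circ\pi$. By Proposition 4, applied along subsequences, $|B|/\lambda$ and its reciprocal are $O_p(1)$.

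I. Partition $[0,1]$ into intervals $J$ with lengths between $u_{-1}/2$ and $u_{-1}$. If $\Delta\ge u_{-1}$, let this partition refine the grid. For a long pair, let $y$ denote its end outside $A_n$.

Uniformly over intervals $A\subset A_n$ and functions $0\le v\le1$ which are constant on each $J$,
$$\int_{\rm long}\frac{|1_A(I)|\,v(y)}{G(I)^2}\,d(Q_n-Q)=o(\lambda).\tag{19}$$
Indeed, by (5), an interval $J$ at distance $g\gtrsim\rho$ contributes
$$\lesssim g^{-2}\Big\{\sqrt{\nu^3u_0^2\,g\log n/n}+\log n/n\Big\}.$$
These terms sum to $O(u_{-14})$, and the infinite pairs contribute less.

Long pairs with $d(y)<u_0$ contribute $o(n\lambda)$ to $\mathcal I(1_B)$, with either $G$ or $\hat G$ in the denominator. For the other long pairs, $\hat G(I)/G(I)\to1$ uniformly. Medium pairs contribute $o_p(n\xi\lambda)$ by (17), and short pairs are absent. By (14) and (19),
$$\mathcal I(1_B)=n\xi|B|\{1+o_p(1)\},\tag{20}$$
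and the long pairs alone give the same expression. By (1), it remains to show that no $v$ with $v(t)=1$ does appreciably better than $1_B$.

II. Fix $\omega'<\omega/4$. Call $J\subset[\omega',1-\omega']$ *cut* if $\hat G$ has a jump in its interior, and *uncut* otherwise. If $\Delta\ge u_{-1}$, no interval is cut.

If $\Delta<u_{-1}$, apply Proposition 4 at $\pi(y)$, where $y\in J$, with $\omega'/2$ in place of $\omega$. The local scale there is of larger order than $u_{-1}$, and the limiting endpoints are nonzero. Since the sequence of points is arbitrary, $\max_JP(J\text{ is cut})\to0$. In both cases,
$$\int_{\rm cut}j(t,y)\,dy=o_p(\xi).\tag{21}$$

III. Let $v$ be the minimizer in (1). By truncation, $0\le v\le1$. By (M2) and (5), each uncut $J$ contains the finite ends of at least $n|J|/C'$ infinite observed pairs, where $C'$ may depend on $\omega'$. Each of these contributes at least $v^2$ to $\mathcal I(v)$. Thus
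$$\int_{\rm uncut}v^2\le C'\mathcal I(1_B)/n=O_p(\xi\lambda).$$

Let $v^*$ equal $v$ on the uncut intervals, $1$ on the rest of $[0,1]$, and $0$ at $\pm\infty$. Since $\int j(t,y)^2dy\lesssim1/\rho$, Cauchy–Schwarz and (21) give
$$\int v^*(y)j(t,y)\,dy\le O_p\big(\sqrt{\xi\lambda/\rho}\big)+o_p(\xi)+C\omega'=o_p(\xi)+C\omega',$$
where $C$ does not depend on $\omega'$. By (8) and (9), the same bound holds uniformly with $t$ replaced by $x\in B$.

For a long pair with an end in $B$, we have $v(I)^2\ge1-2v^*(y)$ and $\hat G(I)\ge G(I)/2$. Keep only these pairs in $\mathcal I(v)$, and use (19) and (20). This gives
$$\mathcal I(v)\ge n\xi|B|\{1-C\omega'-o_p(1)\}.$$
Let $\omega'\downarrow0$. □

### 4.6 Coarse grids, and conclusion

**Proposition 6.** *If $\Delta>u_1$, then $\mathbb T_n(t)\xrightarrow{\mathcal D}N(0,1)$. With probability tending to one, every cell midpoint has mass $\gtrsim\Delta$ under $\hat F_n$, and $\hat V_n(t)\lesssim1/(n\Delta)$.*

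**Proof.** Since $D$ is constant on cells, Proposition 2 gives $\|D\|_\infty\le\varepsilon=o(\Delta)$. So every midpoint has mass $\gtrsim\Delta$, and $0<\hat G<1$ on $[0,1]$. Hence $\mathcal V$ corresponds to all grid functions, and $U(\phi)=0$ for all of them. Define
$$\mathcal E(v,\phi)=\int\frac{v(I)\phi(I)}{G(I)^2}\,dQ,\qquad N(\phi)=\int\frac{\phi(I)}{G(I)}\,dQ_n .$$
By (2), $EN(\phi)=0$.

For a cell $J$, put $\kappa_J=\int_J\kappa\gtrsim\Delta$. Considering a cell where $|v|$ is largest gives
$$\|v\|_\infty\le\max_J|\mathcal E(v,1_J)|/\kappa_J.\tag{22}$$

Let $\mathcal E_1$ and $\mathcal E_2$ be defined like $\mathcal E$, with $Q_n$ in place of $Q$, and with denominators $G(I)\hat G(I)$ and $\hat G(I)^2$ respectively. The likelihood equations say that $\mathcal E_1(D,\cdot)=N$, and $\mathcal I(v)=n\mathcal E_2(v,v)$.

The pairs joining two cells at distance $m\Delta$ have $Q$-measure $\lesssim m\Delta^3$. By (5), their total weights in $\mathcal E_i$ and $\mathcal E$ differ by $\lesssim\varepsilon m^{-3/2}$. For the infinite pairs with an end in $J$, the difference is $\lesssim\kappa_J\varepsilon/\Delta$. Thus
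$$|(\mathcal E_i-\mathcal E)(v,1_J)|\lesssim\kappa_J\|v\|_\infty/\log^3n.\tag{23}$$

Let $D_0$ solve $\mathcal E(D_0,\cdot)=N$. As in (11), $|N(1_J)|\lesssim(\kappa_J\log^3n/n)^{1/2}$. By (22) and (23),
$$\|D_0\|_\infty\lesssim\Big(\frac{\log^3n}{n\Delta}\Big)^{1/2},\qquad\|D-D_0\|_\infty\lesssim(n\Delta\log^3n)^{-1/2}.$$

Let $v_0$ solve $\mathcal E(v_0,\phi)=\phi(t)$ for all grid functions $\phi$. The argument for (22) gives $\|v_0\|_\infty=v_0(t)\lesssim1/\Delta$. If $J$ is the cell of $t$, Cauchy–Schwarz gives $v_0(t)\ge1/\mathcal E(1_J,1_J)\gtrsim1/(\Delta\log n)$.

Now $D_0(t)=N(v_0)$ has variance $v_0(t)/n$, and its standardized summands are $O\{(n\Delta^3)^{-1/2}\}=o(1)$. Hence $D(t)/\{v_0(t)/n\}^{1/2}$ is asymptotically standard normal.

Finally, $n\hat V_n(t)$ is the value at $t$ of the solution of $\mathcal E_2(v,\phi)=\phi(t)$. By (22) and (23), it equals $v_0(t)\{1+o(1)\}$. □

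**Proof of Theorems 3.1 and 3.2.** Every sequence has a subsequence along which $c_n\to c\in[0,\infty]$, and either $\Delta\le u_1$ throughout or $\Delta>u_1$ throughout.

In the first case, Propositions 4 and 5 give
$$\frac{\hat V_n(t)}{\sigma^2}=\frac{1+o_p(1)}{\tau_n^+-\tau_n^-},\qquad\mathbb T_n(t)=\hat S_n(\tau_n^+-\tau_n^-)^{1/2}\{1+o_p(1)\}\xrightarrow{\mathcal D}\mathbb L_c .$$
For $\Delta=0$ we have $\sigma=\sigma_n$, which proves Theorem 3.2.

In the second case $c=\infty$, and Proposition 6 applies. By Proposition 1, $\mathbb L_{c_n}$ has the same limit as $\mathbb T_n(t)$ in both cases, and this limit has a continuous distribution function. Theorem 3.1 follows. □

**Proof of Corollary 3.1.** Parts (i) and (ii) follow directly from Theorem 3.1. For (iii), take the same subsequences.

If $\Delta\le u_1$, Proposition 2 gives $\hat f_n/f_0(t)\to1$, and Proposition 5 then gives $\hat c_n=c_n\{1+o_p(1)\}$. If $\Delta>u_1$, Proposition 6 gives $|B|=\Delta$, $\hat f_n\gtrsim1$ and $\hat c_n^3\gtrsim n\Delta^3\to\infty$.

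So $\hat c_n\to c$ in probability in both cases. By Proposition 1, the distribution function of $|\mathbb L_{\hat c_n}|$, evaluated at $|\mathbb T_n(t)|$, is asymptotically uniform. This proves (iii). □
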